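# A Sharp Theory of Adversarial Sampling for Littlestone Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An *online sampler* watches a stream chosen by an adaptive adversary and must keep or discard each point on arrival. The kept points should give every set of a class $\mathcal H$ its correct frequency, up to an error $\varepsilon$. For a class of Littlestone dimension $d$, the best known bounds are $O(d/\varepsilon^2)$ kept points and $O(\sqrt{dn})$ online discrepancy on $n$ points (Alon et al., STOC 2021). Offline, a careful choice of points beats both rates by a polynomial factor. We show that such a gain is also possible online, for *every* Littlestone class, and we determine its worst-case size.

If the dual Littlestone dimension is $r$, a deterministic sampler needs only $\tilde O(\varepsilon^{-2+2^{-r}})$ points, and the online discrepancy is $\tilde O(n^{(2^r-1)/(2^{r+1}-1)})$. For every $r\ge1$, both exponents are optimal, even for randomized algorithms. In terms of $d$, the worst-case sampling exponent is $2-2^{-2^{\Theta(d)}}$.

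## 1 Introduction

We ask how few points of a data stream must be kept in order to represent all of it. A sample is an *$\varepsilon$-approximation* for $\mathcal H$ if every set of $\mathcal H$ has nearly the same frequency in the sample as in the stream. This is the uniform convergence property that lets a learner train on the sample in place of the full data.

Future data may react to what has been sampled so far. Ben-Eliezer and Yogev [6] modeled this by an adversary who sees every decision before choosing the next point. Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev [2] proved that samples of bounded size exist in this model exactly when the Littlestone dimension $d$ is finite. They showed that $O(d/\varepsilon^2)$ random points suffice, and that random signs give online discrepancy $O(\sqrt{dn})$.

**Limitations of prior results.** These algorithms never look at the points, and their rates are those of random fluctuation on a single set. An offline algorithm does better. For VC dimension $v$, it achieves sample size $O(\varepsilon^{-2+2/(v+1)})$ and discrepancy $O(n^{1/2-1/(2v)})$ [18, 19]. But offline constructions choose many signs jointly, whereas an online algorithm reveals each sign before the next point is chosen.

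> **Question 1:** *Can every Littlestone class be sampled with $o(\varepsilon^{-2})$ points, and colored with discrepancy $o(\sqrt n)$, against an adaptive adversary?*

A positive answer would leave the true rates to be found.

> **Question 2:** *What are the optimal online exponents, and are they the offline ones?*

To our knowledge, both questions were open.

**A sketch of our results.** Throughout, put
$$\alpha_r=\frac{2^r-1}{2^{r+1}-1},\qquad\text{so that}\qquad \alpha_r=\frac1{3-2\alpha_{r-1}},\qquad \frac1{1-\alpha_r}=2-2^{-r}.$$
The first values are $\alpha_0=0$, $\alpha_1=1/3$, $\alpha_2=3/7$ and $\alpha_3=7/15$.

- For Question 1, we give deterministic algorithms that gain a polynomial factor for every Littlestone class.
- For Question 2, we find the exact worst-case exponents in terms of the *dual* Littlestone dimension. They are much closer to the random rates than the offline exponents are.

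> **Simplified Theorems 4.1, 4.2 and 5.1.** *Fix $r\ge1$. Over classes of dual Littlestone dimension $r$, the worst-case online discrepancy is $\tilde\Theta(n^{\alpha_r})$, and the worst-case sample size is $\tilde\Theta(\varepsilon^{-2+2^{-r}})$.*

- In terms of the Littlestone dimension itself, the gain in the exponent is doubly exponentially small (Theorem 6.1).

**Organization.** §2 discusses earlier work and §3 sets up the problem. §4 proves the upper bounds and §5 the lower bounds. §6 treats the dependence on $d$, and §7 lists what remains open.

## 2 Prior Work

**Adversarial Sampling [2, 6].** The bound $O(\log|\mathcal H|/\varepsilon^2)$ for finite classes is from [6]. The bounds of [2] replace $\log|\mathcal H|$ by $d$, using sequential covers. Sequential versions of Haussler's lemma are also the subject of recent work [20], which we do not use.

**Offline Discrepancy [18, 19].** The offline rates come from low-discrepancy colorings, which are turned into samples by repeated halving. We use the same conversion. Streaming algorithms that may delete and reweight stored points can run offline constructions on a buffer [3]. Our samplers make irrevocable decisions.

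**Balancing Games [1, 4, 22].** Spencer's hyperbolic cosine potential gives deterministic online discrepancy $O(\sqrt{n\log|\mathcal H|})$. Bárány showed that a fixed finite set of vectors can be balanced with bounded discrepancy. The exponent $1/3$ already appears in the edge orientation game of Ajtai et al. Our lower bound for $r=1$ is a relative of their quadratic potential argument.

**Borrowed Techniques.** Lemma 4.3 combines Spencer's potential with Efron's biased coin [13]. Lemma 4.4 uses iterative reweighting with nets [10, 12] and dyadic rebuilding [7]. Lemma 4.6 combines the experts of [5] with the local realizability idea behind consistency dimension [11] and irreducibility [14]. The rank in §3.2 is a finite version of Shelah's local ranks [21]; see also [8].

## 3 Preliminaries and Problem Setup

We define the two games in §3.1 and the dimensions in §3.2. §3.3 states the cited results that our proofs use. Logarithms are to base 2, and sets are identified with their indicator functions.

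### 3.1 Online Sampling and Online Discrepancy

Let $\mathcal H$ be a nonempty class of subsets of $X$. An adversary presents $x_1,\dots,x_n\in X$, with repetitions allowed, and sees each decision before choosing the next point. The algorithm knows $\mathcal H$ and $n$.

**Sampling.** The sampler irrevocably keeps or discards each point. A nonempty set $I$ of kept rounds is an *$\varepsilon$-approximation* if
$$\Big|\frac1{|I|}\sum_{t\in I}h(x_t)-\frac1n\sum_{t\le n}h(x_t)\Big|\le\varepsilon\qquad\text{for all }h\in\mathcal H.$$
Let $k_{\mathcal H}(\varepsilon)$ be the least $k$ with the following property. For every $n$, some randomized sampler produces an $\varepsilon$-approximation of size at most $k$ with probability at least $2/3$, against every adversary.

**Coloring.** The colorer gives each point a sign $\sigma_t\in\{\pm1\}$ on arrival. The *discrepancy at time $t$* is
$$\max_{h\in\mathcal H\cup\{X\}}\Big|\sum_{s\le t}\sigma_sh(x_s)\Big|.$$
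Including $X$ keeps the two colors balanced. Adding $X$ to a class does not change its dual Littlestone dimension.

### 3.2 Dimensions and Ranks

**Littlestone Dimension.** Put $\mathrm{Ldim}(\emptyset)=-1$. A nonempty class $V$ has $\mathrm{Ldim}(V)\ge0$. It has $\mathrm{Ldim}(V)\ge j+1$ if, for some $x$, both classes $\{h\in V:h(x)=b\}$, $b\in\{0,1\}$, have dimension at least $j$. This number is the optimal mistake bound for online learning of $V$ [17]. The *dual* Littlestone dimension exchanges the roles of points and sets.

**Rank.** Fix an integer $K\ge2$ and a family $\mathcal F$ of subsets of $X$. A *$K$-split* of $Y\subseteq X$ is obtained from the partition $\{Y\}$ in $K-1$ steps. Each step replaces one cell $Z$ by $Z\cap f$ and $Z\setminus f$, for some $f\in\mathcal F$.

Put $\mathrm{rk}_{\mathcal F}(\emptyset)=-1$. A nonempty $Y$ has rank at least $0$. It has rank at least $j+1$ if it has a $K$-split whose cells all have rank at least $j$. By induction, rank is monotone under inclusion.

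For $K=2$, $\mathrm{rk}_{\mathcal H}(X)$ is exactly the dual Littlestone dimension. Larger $K$ is needed only in §6.

**Lemma 3.1.**

*(a) If $\mathrm{rk}_{\mathcal F}(Y)\le j$ with $j\ge0$, then $Y$ has a partition into fewer than $K$ cells with this property: for every cell $Z$ and every $f\in\mathcal F$, one of $Z\cap f$ and $Z\setminus f$ has rank at most $j-1$.*

*(b) Call sets independent if all cells of their Venn diagram are nonempty. If $\mathrm{rk}_{\mathcal F}(X)\le\rho$, then $\mathcal F$ has no $(\rho+1)K$ independent sets.*

*(c) Suppose $\mathrm{rk}_{\mathcal H}(X)\le\rho$. Suppose also that on any $K^{\rho+1}$ points, each $f\in\mathcal F$ agrees with some member of $\mathcal H$. Then $\mathrm{rk}_{\mathcal F}(X)\le\rho$.*

*Proof.* (a) Start from $\{Y\}$. While some $f$ cuts a cell into two parts of rank at least $j$, make that cut. Reaching $K$ cells would give $Y$ rank at least $j+1$, so the process stops earlier.

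(b) We show by induction that $\mathrm{rk}(Y)\ge j$ whenever $j(K-1)$ sets are independent within $Y$. The case $j=0$ says that $Y$ is nonempty. For the step, use $K-1$ of the sets, one per cut, to form a $K$-split. The remaining sets are independent within each cell.

(c) Rank at least $\rho+1$ is witnessed by nested splits with $K^{\rho+1}$ nonempty final cells. Pick one point in each. The resulting set $P$ has $\mathrm{rk}_{\mathcal F}(P)\ge\rho+1$. On $P$, every splitting set can be replaced by a member of $\mathcal H$. Hence $\mathrm{rk}_{\mathcal H}(X)\ge\rho+1$, a contradiction. ∎

### 3.3 Existing Theoretical Results

**Fact 3.2 (Nets [9, 16]).** *Consider a probability measure on a finite set, and a family of ranges of VC dimension at most $v$, where $v\ge1$. For $0<\theta\le1$, some set of $O((v/\theta)\log(2/\theta))$ elements meets every range of measure at least $\theta$.*

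**Fact 3.3 (Experts [5]).** *Let $\mathrm{Ldim}(\mathcal H)\le d$. For each $L$ there are at most $\sum_{i\le d}\binom Li$ deterministic online predictors, which see only the points, with this property: for every $x_1,\dots,x_L$ and every $h\in\mathcal H$, one of them outputs $h(x_1),\dots,h(x_L)$.*

**Fact 3.4 (Duality [8]).** *Each of the Littlestone dimension and the dual Littlestone dimension is bounded by a function of the other.*

**Problem Definition.** We aim to ① beat the random rates for every Littlestone class (**Goal 1**); ② prove matching lower bounds (**Goal 2**); and ③ express the gain in terms of $d$ (**Goal 3**).

## 4 Beating the Square Root

### 4.1 Main Theoretical Results

In this section, $\mathrm{Ldim}(\mathcal H)\le d$, and $\mathrm{rk}_{\mathcal H}(X)\le\rho$ for some fixed $K$. The constants in the next two theorems depend only on $d$, $K$ and $\rho$.

> **Theorem 4.1 (Online Discrepancy Bound).** *There is a deterministic colorer whose discrepancy is $O(n^{\alpha_\rho}\log^4(2n))$ at all times, on every stream of at most $n$ points.*

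> **Theorem 4.2 (Sample Size Bound).** *For every $n$ and $0<\varepsilon\le1$, there is a deterministic sampler that always produces an $\varepsilon$-approximation of size $O(\varepsilon^{-2+2^{-\rho}}\log^8(2/\varepsilon))$.*

For dual Littlestone dimension $r$, take $K=2$ and $\rho=r$. By Fact 3.4, the constants then depend only on $r$.

### 4.2 Overview

**High-Level Idea.** After the partition of Lemma 3.1(a), every set has a side of lower rank. It suffices to balance these sides and $X$. If each side contains only about $n/m$ points, discrepancy about $\sqrt{n/m}$ is achievable. We enforce this sparsity by diverting the points of about $m$ well-chosen sides. The diverted points have lower rank, so we can recurse on them.

**Workflow.** The colorer has four parts.

① **Tracking** replaces $\mathcal H$ by polynomially many sets, which are announced over time.

② **Filtering** marks a few low-rank sides and catches the points that fall in them.

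③ **Balancing** colors the points that pass the filter.

④ **Recursion** colors the caught points.

**The Announcement Game.** We first analyze ②–④. Fix a family $\mathcal F$ with $\mathrm{rk}_{\mathcal F}(X)\le\rho$ and integers $M,N\ge1$. Put
$$\Lambda=\log(8MN),\qquad v=(\rho+1)K.$$
The stream has at most $n\le N$ points. Before each round, the adversary may announce sets from $\mathcal F$, at most $M$ in total.

The *cost* is the largest value of $|\sum_{t\in J}\sigma_tf(x_t)|$. Here either $f$ is an announced set and $J$ is an interval of rounds after its announcement, or $f=X$ and $J$ is any interval.

Let $\Delta_j(n)$ be the least number such that, for every $Y$ with $\mathrm{rk}_{\mathcal F}(Y)\le j$, some deterministic strategy guarantees this cost on streams from $Y$.

### 4.3 Coloring a Sparse Stream

**Lemma 4.3.** *Suppose that at most $M$ arbitrary subsets of $X$ are announced. Suppose that each contains at most $s$ of the points after its announcement, where $s\ge1$ is known. Then a deterministic strategy has cost at most $4\Lambda\sqrt s$.*

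*Proof.* Let $y_0$ be the sum of all signs so far. For the $i$-th announced set, let $y_i$ be the signed sum and $c_i$ the number of its points since its announcement. Both are zero until then. With $\lambda=1/\sqrt s\le1$, define
$$\Phi=e^{\lambda|y_0|}+\sum_{i=1}^M\big(e^{\lambda y_i}+e^{-\lambda y_i}\big)e^{-2\lambda^2c_i}.$$
The strategy picks the sign that minimizes the new value of $\Phi$.

Compare this with a random sign $\sigma$ of mean $-\lambda\,\mathrm{sgn}(y_0)$. We have
$$\mathbb E\,e^{\pm\lambda\sigma}\le\cosh\lambda\,(1+\lambda\tanh\lambda)\le e^{2\lambda^2},$$
so no term of the sum increases in expectation. If $y_0\ne0$, the first term is multiplied in expectation by $\cosh\lambda-\lambda\sinh\lambda\le1$. If $y_0=0$, it increases by $e^\lambda-1\le2$.

Therefore $\Phi\le1+2M+2N\le e^\Lambda$ at all times. This gives $\lambda|y_0|\le\Lambda$ and $\lambda|y_i|\le\Lambda+2\lambda^2s\le2\Lambda$. An interval sum is a difference of two such values. ∎

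### 4.4 Making a Stream Sparse

The filter may permanently *mark* announced sets. A point is *caught* if it lies in a set that is marked when the point arrives. Otherwise it *passes*.

**Lemma 4.4.** *Let $1\le m\le n$ be an integer. Suppose that each announced set $g_i$ is a member of $\mathcal F$ or the complement of one. There is a deterministic filter that marks $O(vm\Lambda^2)$ sets, such that each $g_i$ contains at most $n\Lambda^2/m$ of the points that pass after its announcement.*

*Proof.* For $x\in X$, let $R_x=\{i:g_i\text{ has been announced and }x\in g_i\}$. Complementation does not affect independence. So by Lemma 3.1(b), these ranges have VC dimension at most $v$.

*Weights.* Put $\beta=m/(n\Lambda)\le1$. Index $i$ receives weight $1$ when $g_i$ is announced. Whenever a point $x$ passes, multiply the weights in $R_x$ by $1+\beta$.

*Marking.* Weights only increase. List the increments in order of creation, including the initial unit weights. Cut this list into consecutive *chunks* of mass $M/m$, splitting an increment where necessary. Each chunk is a measure on the indices.

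A *block of level $\ell$* is the sum of chunks $a2^\ell+1,\dots,(a+1)2^\ell$, for an integer $a\ge0$. As soon as a block is complete, apply Fact 3.2 to its normalized measure with $\theta=2^{-\ell}$. Mark the resulting $O(v2^\ell(\ell+1))$ sets.

*Total weight.* We show by induction over the rounds that each passing point adds at most $M/n$ to the total weight. If this has held so far, the total is at most $2M$, so at most $2m$ chunks are complete. By binary expansion, the current weights are the sum of at most $\log(2m)+1$ complete blocks and one incomplete chunk.

If $x$ passes, then $R_x$ contains no marked index. So it has mass less than $M/m$ in every complete block. Its total weight is therefore at most $\log(8m)\,M/m\le\Lambda M/m$. The update adds at most $\beta\Lambda M/m=M/n$, which completes the induction.

*Conclusion.* There are at most $2m/2^\ell$ complete blocks of level $\ell$, and $\ell+1\le\Lambda$. Summing over the levels gives $O(vm\Lambda^2)$ marks. If $g_i$ contains $c$ points that pass after its announcement, then
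$$2^{\beta c}\le(1+\beta)^c\le2M.$$
Hence $c\le\Lambda/\beta=n\Lambda^2/m$. ∎

### 4.5 Recursion on the Rank

**Proposition 4.5.** *Let $\Gamma=CKv\Lambda^2$ for a sufficiently large absolute constant $C$. For $0\le j\le\rho$ and $1\le n\le N$,*
$$\Delta_j(n)\le8\Gamma^2n^{\alpha_j}.$$

*Proof.* Let $Y$ have rank at most $j$. Partition it by Lemma 3.1(a), and treat the substream of each cell separately.

If $j=0$, every $f\in\mathcal F$ is constant on each cell. Alternating signs within each cell gives $\Delta_0(n)\le K$, as required.

Now let $j\ge1$. Fix a cell $Z$ and an integer $1\le m\le n$. When $f$ is announced, choose $g\in\{f,X\setminus f\}$ with $\mathrm{rk}(Z\cap g)\le j-1$, and announce $g$ to the filter of Lemma 4.4.

*Passing points.* Color them by Lemma 4.3, applied to the sets $g$ with $s=n\Lambda^2/m$. Their interval sums on $g$ and on $X$ are at most $4\Lambda^2\sqrt{n/m}$. Their interval sums on $f$ are at most twice this.

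*Caught points.* Assign each one to the first marked set $g$ that contains it. Cut the points assigned to $g$ into consecutive batches of $\lceil n/m\rceil$ points. Color each batch with a fresh copy of the optimal strategy for $Z\cap g$. Each copy is told all past announcements $f$ when it starts, and later ones as they occur.

There are at most $m$ full batches, and at most one unfinished batch per marked set. That makes $O(vm\Lambda^2)$ batches. An interval of rounds meets each batch in an interval of that batch.

Adding these contributions over the cells gives
$$\Delta_j(n)\le\Gamma\Big(\sqrt{n/m}+m\,\Delta_{j-1}(\lceil n/m\rceil)\Big).\tag{1}$$

*Solving the recurrence.* Write $\alpha=\alpha_j$ and $\alpha'=\alpha_{j-1}$. Then $\alpha'<1/2$ and
$$(1-2\alpha)(1-\alpha')+\alpha'=\alpha.$$
If $n^{1-2\alpha}<8\Gamma^2$, apply Lemma 4.3 directly with $s=n$. It gives cost at most $\Gamma\sqrt n\le\sqrt8\,\Gamma^2n^\alpha$.

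Otherwise take $m=\lfloor n^{1-2\alpha}/(8\Gamma^2)\rfloor$, which is at least $n^{1-2\alpha}/(16\Gamma^2)$. The first term of (1) is at most $4\Gamma^2n^\alpha$. By induction, the second is at most
$$8\Gamma^3\,m\,(2n/m)^{\alpha'}\le8\Gamma^3\sqrt2\,(8\Gamma^2)^{-1/2}\,n^\alpha=4\Gamma^2n^\alpha.\qquad∎$$

### 4.6 Proof of Theorem 4.1

It remains to generate the announcements without increasing the rank. Let $\mathcal F_q$ consist of all sets that, on any $q$ points, agree with some member of $\mathcal H$.

**Lemma 4.6.** *There is a deterministic online rule that announces at most $(n+q)^d$ sets from $\mathcal F_q$, with the following property. For every $h\in\mathcal H$, the rounds can be divided into at most $d$ single rounds and at most $d+1$ intervals. On each interval, $h$ agrees with a set announced before that interval begins.*

*Proof.* For a nonempty $V\subseteq\mathcal H$, let $f_V(x)$ be a label $b$ that maximizes $\mathrm{Ldim}\{h\in V:h(x)=b\}$. Put
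$$V^x=\{h\in V:h(x)\ne f_V(x)\}.$$
By the definition of the dimension, $\mathrm{Ldim}(V^x)<\mathrm{Ldim}(V)$.

Define a procedure $\mathrm{Open}(V)$. It does nothing if $V$ is empty, and otherwise acts as follows.

- If $f_V\in\mathcal F_q$, it announces $f_V$. After each subsequent round $t$, it calls $\mathrm{Open}(V^{x_t})$.
- If $f_V\notin\mathcal F_q$, there are points $z_1,\dots,z_q$ on which no member of $\mathcal H$ agrees with $f_V$. Thus $V=\bigcup_iV^{z_i}$. It immediately calls every $\mathrm{Open}(V^{z_i})$.

Call $\mathrm{Open}(\mathcal H)$ before the first round. The calls with nonempty argument form a tree of depth at most $d$, with at most $\max(n,q)$ children per node. So there are at most $(n+q)^d$ announcements.

Fix $h$. Any call whose argument contains $h$ leads at once to an announcement $f_V$ with $h\in V$. Follow $f_V$ until the first round $t$ with $h(x_t)\neq f_V(x_t)$. Then $h\in V^{x_t}$, and we continue from that call. Each disagreement lowers the dimension, so there are at most $d$ of them. ∎

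Take $q=K^{\rho+1}$ and $\mathcal F=\mathcal F_q$. By Lemma 3.1(c), $\mathrm{rk}_{\mathcal F}(X)\le\rho$. Run the strategy of Proposition 4.5 on the announcements of Lemma 4.6, with $N=n$ and $M=(n+q)^d$.

At every time, the discrepancy is at most $d+8(d+1)\Gamma^2n^{\alpha_\rho}$. Since $\Gamma=O(\log^2(2n))$, Theorem 4.1 follows. ∎

### 4.7 Proof of Theorem 4.2

Write $\alpha=\alpha_\rho$. Put $k=A\,\varepsilon^{-1/(1-\alpha)}\log^8(2/\varepsilon)$ for a large constant $A$. If $n<2k$, keep every point. Otherwise choose the integer $L$ for which $\kappa=n/2^L$ lies in $[k,2k)$.

Run $L$ colorers from Theorem 4.1 in series. Colorer $i$, for $0\le i<L$, has horizon $\lfloor2n/2^i\rfloor$. It sees the points that all earlier colorers gave sign $+1$. Keep a point if all $L$ colorers give it $+1$. Each decision is made on arrival.

Let $n_i(h)$ be the number of points of $h$ that survive the first $i$ colorers. Then $2n_{i+1}(h)-n_i(h)$ is the signed sum of colorer $i$ on $h$. As long as the first $i$ colorers stay within their horizons, every $h\in\mathcal H\cup\{X\}$ satisfies
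$$\frac{|2^in_i(h)-n_0(h)|}{n}\le\frac1\kappa\sum_{\ell\ge1}2^{-\ell}\,O\big((2^{\ell+1}\kappa)^\alpha\log^4(2^{\ell+2}\kappa)\big)=O\big(\kappa^{\alpha-1}\log^4(2\kappa)\big)\le\frac\varepsilon4.\tag{2}$$
The last step holds for large $A$. Taking $h=X$ gives $n_i(X)\le2n/2^i$. By induction, no horizon is ever exceeded.

The sample has $n_L(X)\le4k$ points. Applying (2) with $i=L$ to both $h$ and $X$ bounds the error on $h$ by $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. ∎

**Remark (Labeled Data).** For a stream of binary labeled examples, color the two label classes separately. Each error set $\{(x,y):h(x)\ne y\}$ then has at most three times the discrepancy of Theorem 4.1. So the same sample size preserves the error rate of every hypothesis to within $\varepsilon$. An empirical risk minimizer on the sample is $2\varepsilon$-optimal on the whole stream.

## 5 Matching Lower Bounds

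### 5.1 Main Theoretical Result

For $r\ge1$, let $X=\mathbb Z^r$. Let $\mathcal H_r$ consist of the sets
$$h_{j,a}=\{x:x(j)=a\},\qquad 1\le j\le r,\ a\in\mathbb Z.$$
These are the one-way marginals of a table with $r$ columns.

Each point lies in exactly $r$ sets. A dual learner that answers $0$ on every unseen set therefore makes at most $r$ mistakes. The sets $h_{1,0},\dots,h_{r,0}$ are independent, so the dual Littlestone dimension is exactly $r$.

A primal learner can answer $0$ until its first mistake, and then run the halving algorithm on the at most $r$ remaining sets. Hence
$$\mathrm{Ldim}(\mathcal H_r)\le1+\lfloor\log r\rfloor.\tag{3}$$

> **Theorem 5.1 (Lower Bounds).** *For each $r\ge1$ there are constants $c_r,\varepsilon_r>0$ such that the following hold for $\mathcal H_r$.*
>
> *(a) For every $n$, an adversary can force discrepancy at least $c_rn^{\alpha_r}$ at time $n$.*
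>
> *(b) For every even $n$ and $\varepsilon\le\varepsilon_r$, an adversary can ensure that the kept points form an $\varepsilon$-approximation only if there are at least $\min\{n/8,\ c_r\varepsilon^{-2+2^{-r}}\}$ of them.*
>
> *Both adversaries are deterministic and succeed against every sequence of decisions.*

In particular, randomization does not help the algorithm.

### 5.2 Encoding the Imbalance

**High-Level Idea.** The adversary writes the algorithm's current imbalance into the digits of the next point. A weighted sum of the marginals then records the quadratic variation of the imbalance, which grows linearly. Squaring the base from each digit to the next keeps the total weight small.

**Lemma 5.2.** *For each $r\ge1$ there is a constant $C_r$ with the following property. For every $D\ge1$ there is a map $\xi:[-D,D]\to\mathbb Z_{\ge0}^r$ such that, whenever reals $\delta_1,\dots,\delta_\tau$ have all partial sums $y_0=0,y_1,\dots,y_\tau$ in $[-D,D]$,*
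$$\sum_t\delta_t^2-\frac18\sum_t|\delta_t|\le C_r\,D^{1/\alpha_r-1}E,\qquad\text{where}\quad E=\max_{h\in\mathcal H_r\cup\{X\}}\Big|\sum_t\delta_t\,h(\xi(y_{t-1}))\Big|.$$

*Proof.* Let $b$ be the least positive integer for which $Q=b^{2^r-1}$ exceeds $32D$. Then $b\le2(32D)^{1/(2^r-1)}$.

Write the integers $0\le z<Q$ in mixed radix, most significant digit first. Digit $j$ has base $b_j=b^{2^{j-1}}$ and place value $p_j=Q/b^{2^j-1}$. Let $\xi(y)$ be the digit vector of $z(y)=\lfloor16(y+D)\rfloor$. Then
$$z(y)=\sum_{j=1}^r\sum_{a=0}^{b_j-1}a\,p_j\,h_{j,a}(\xi(y)).$$
The coefficients in this expansion have total
$$W\le\sum_jp_jb_j^2=r\,b^{2^r}=O_r\big(D^{2^r/(2^r-1)}\big)=O_r\big(D^{1/\alpha_r-1}\big).$$
Consequently $|\sum_t\delta_t\,z(y_{t-1})|\le WE$.

Now write $y_{t-1}=z(y_{t-1})/16-D+e_t$ with $0\le e_t<1/16$. Expanding $y_\tau^2$ gives
$$\sum_t\delta_t^2=y_\tau^2-2\sum_ty_{t-1}\delta_t\le y_\tau^2+2D|y_\tau|+\frac{WE}8+\frac18\sum_t|\delta_t|.$$
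Since $|y_\tau|\le\min(D,E)$, the first two terms total at most $3DE$. Finally, $D\le D^{1/\alpha_r-1}$. ∎

### 5.3 Proof of Theorem 5.1

Write $\alpha=\alpha_r$. Both adversaries use the following *attack with parameter $D$*. Present $\xi(y_{t-1})$ for as long as the partial sums have stayed in $[-D,D]$. Once they leave, present $(-1,\dots,-1)$ in all remaining rounds. Call the points $\xi(y_{t-1})$ *active*.

**Part (a).** Attack with $\delta_t=\sigma_t$ and $D=n^\alpha$.

Suppose the partial sums leave $[-D,D]$. Then the signed sum of the active points exceeds $D$ in absolute value. It equals the signed sum on $X$ minus that on $h_{1,-1}$. So the final discrepancy exceeds $D/2$.

Otherwise Lemma 5.2 gives $7n/8\le C_rn^{1-\alpha}E$, where $E$ is the final discrepancy.

**Part (b).** First present $(-2,\dots,-2)$ for $n/2$ rounds. Let $k_0$ be the number of these points that are kept, and put $p=2k_0/n$. In the remaining $n/2$ rounds, attack with
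$$\delta_t=\mathbb 1[x_t\text{ is kept}]-p,\qquad D=\max\{1,\ 12\varepsilon k_0\}.$$
Suppose that the final sample is an $\varepsilon$-approximation of size $S\le n/8$, and that $\varepsilon\le1/12$. Then $p\le1/4$. The set $h_{1,-2}$ has frequency $1/2$ in the stream, so
$$|2k_0-S|\le2\varepsilon S,\qquad 1\le S\le3k_0.\tag{4}$$

Consider either a set $h_{j,a}$ with $a\ge0$, or the set of all active points. On the stream, the latter is the complement of the disjoint sets $h_{1,-1}$ and $h_{1,-2}$. In either case the frequency error is at most $2\varepsilon$. If the set contains $w$ presented points and $u$ kept points, then
$$|u-pw|\le\Big|u-\frac{Sw}n\Big|+\frac wn|S-2k_0|\le4\varepsilon S\le12\varepsilon k_0.\tag{5}$$

Applied to the set of active points, (5) shows that the partial sums never left $[-D,D]$. So the last $n/2$ points are all active. By (5) again, Lemma 5.2 applies with $E\le12\varepsilon k_0$.

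Let $k_1=S-k_0$ be the number of kept active points. By (4), $k_1\ge k_0/2$. Moreover,
$$\sum_t\delta_t^2\ge(1-p)^2k_1\ge\frac{9k_1}{16},\qquad\sum_t|\delta_t|\le k_1+k_0\le3k_1.$$
Lemma 5.2 now yields
$$\frac{3k_0}{32}\le\frac{3k_1}{16}\le12C_r\,\varepsilon k_0\,D^{1/\alpha-1}.$$
Thus $D=\Omega_r(\varepsilon^{-\alpha/(1-\alpha)})$. For small $\varepsilon$ this exceeds $1$, so $D=12\varepsilon k_0$. Therefore $S\ge k_0=\Omega_r(\varepsilon^{-1/(1-\alpha)})$, and $1/(1-\alpha)=2-2^{-r}$. ∎

## 6 Dependence on the Littlestone Dimension

### 6.1 Main Theoretical Result

Define the worst-case sampling exponent
$$e(d)=\sup_{\mathrm{Ldim}(\mathcal H)\le d}\ \limsup_{\varepsilon\to0}\frac{\log k_{\mathcal H}(\varepsilon)}{\log(1/\varepsilon)}.$$

> **Theorem 6.1 (Doubly Exponential Gain).** *For every $d\ge1$,*
> $$2-2^{-(2^d-1)}\ \le\ e(d)\ \le\ 2-2^{-2^{10d}}.$$

The upper bound uses the freedom to take $K$ large, which affects only the constants in Theorem 4.2.

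**Lemma 6.2.** *Let $\mathrm{Ldim}(\mathcal H)\le d$ with $d\ge1$. Put $R=2^{10d}$ and $K=2^{2^R}$. Then $\mathrm{rk}_{\mathcal H}(X)<R$.*

*Proof.* Suppose the rank is at least $R$. We construct sets $X=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_R$ with $\mathrm{rk}(Y_j)\ge R-j$, points $x_j\in Y_j$, and pairs $h_j,h_j'\in\mathcal H$. The pair $h_j,h'_j$ will agree on $x_1,\dots,x_{j-1}$ and disagree everywhere on $Y_j$.

Given $Y_{j-1}$, take a $K$-split of it into cells of rank at least $R-j$. This split is a binary decision tree with $K$ leaves, so some path contains at least $2^R$ queries. Since $2^R>2^{j-1}$, two queries on this path agree on $x_1,\dots,x_{j-1}$. Call the earlier one $h_j$ and the later one $h_j'$.

The set $h_j$ is constant on the cell that $h'_j$ cuts. So $h_j\ne h'_j$ throughout one side of that cut. Let $Y_j$ be any leaf cell on that side, and pick $x_j\in Y_j$.

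We now have $(h_j\oplus h'_j)(x_i)=\mathbb 1[j\le i]$ for all $i,j\le R$. By binary search, the class $\mathcal H\oplus\mathcal H$ shatters a complete binary tree of depth $10d$.

We finish with the counting argument of [15]. By Fact 3.3, at most $(10e)^d$ predictors cover $\mathcal H$ on sequences of length $10d$. Their pairwise XORs cover $\mathcal H\oplus\mathcal H$. Each path of the shattered tree must be predicted correctly by one of these XORs, and a deterministic predictor is correct on only one path. Hence $2^{10d}\le(10e)^{2d}$. This is false, since $(10e)^2<740$. ∎

*Proof of Theorem 6.1.* The upper bound is Theorem 4.2, with $K$ from Lemma 6.2 and $\rho=2^{10d}$. For the lower bound, take $r=2^d-1$. By (3), $\mathrm{Ldim}(\mathcal H_r)\le d$. Apply Theorem 5.1(b) with $n$ large. ∎

### 6.2 Summary and Discussion

The table gives the rates for fixed dimension.

| Setting | Sample size | Discrepancy |
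|---|---|---|
| Offline, VC dimension $v$ [18, 19] | $O(\varepsilon^{-2+2/(v+1)})$ | $O(n^{1/2-1/(2v)})$ |
| Online, Littlestone dimension $d$ [2] | $O(d\,\varepsilon^{-2})$ | $O(\sqrt{dn})$ |
| Online, dual dimension $r$, worst case (this paper) | $\tilde\Theta(\varepsilon^{-2+2^{-r}})$ | $\tilde\Theta(n^{1/2-1/(2^{r+2}-2)})$ |

If the Littlestone dimension is infinite, the discrepancy is linear. The adversary walks down a shattered tree of depth $n$, taking branch $1$ exactly when the sign is $+1$. Some set then contains exactly the positive points. Either that set or $X$ has discrepancy at least $n/3$. Together with Theorem 4.1, this gives a dichotomy.

> **Summary of our results.** The online discrepancy of a fixed class is either $\Theta(n)$ or $O(n^{1/2-c})$ for some $c>0$. Its adversarial sample size is either infinite for small $\varepsilon$ [2] or $O(\varepsilon^{-2+c})$. The rates $\sqrt n$ and $\varepsilon^{-2}$ are never the optimal ones for a fixed class.

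## 7 Conclusions and Open Problems

We showed that every Littlestone class can be sampled and colored online at polynomially better rates than random choice achieves. We also determined the worst-case exponents for every dual Littlestone dimension.

Several questions remain. First, our bounds differ by a factor $\log^4 n$ for discrepancy and $\log^8(1/\varepsilon)$ for sampling. Second, Theorem 6.1 determines $\log\log\frac1{2-e(d)}$ only up to a constant factor. Third, our exponents are optimal in the worst case over classes, and an individual class may have a smaller one. Finally, our algorithms compute ranks and nets, and we make no claim about their running time for general classes.
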